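\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dCE}{\mathsf{dCE}}
\newcommand{\ldCE}{\underline{\dCE}}
\newcommand{\udCE}{\overline{\dCE}}
\newcommand{\rms}{\udCE_{\mathrm{rms}}}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\pGap}{\mathsf{pGap}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\sign}{sign}

\title{Sharp and Dimension-Free Bounds on the Distance from Calibration}
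\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a nearly calibrated predictor must be moved to make it perfectly calibrated. For binary labels, B\l asiok, Gopalan, Hu and Nakkiran bounded the distance $\udCE$ to the nearest calibrated post-processing by $4\sqrt{\ldCE}\le 4\sqrt{2\,\smCE}$, where $\ldCE$ is the lower distance to calibration and $\smCE$ is the smooth calibration error.

We prove the sharp form of this theorem. We show that $\udCE\le\sqrt{\smCE}$ whenever $\smCE\le 1/4$, with equality possible at every such value, and that $\udCE\le \sqrt{\ldCE}+\ldCE$, with optimal leading constant. We then remove the restriction to binary labels. In every dimension, the \emph{mean squared} Euclidean distance to a calibrated post-processing is at most the squared loss that can be saved by a $1$-Lipschitz update of the predictions. This extends the quadratic relation between the upper and lower distances to $k$ classes with a constant independent of $k$, and it improves the known exponent for this saving from $1/4$ to $1/2$ already for two classes. As a consequence we determine the largest gap between the two distances, up to an absolute constant, for every $k$ and every $\ell_p$ norm with $1\le p\le 2$. The proofs use the components of a random spanning forest as bins.
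\end{abstract}

\section{Introduction}

A prediction $v$ of an outcome $y$ is calibrated if $\E[y\mid v]=v$. Learned predictors satisfy this only approximately, and one would like a small measured error to certify that a small correction makes them satisfy it exactly. B\l asiok, Gopalan, Hu and Nakkiran \cite{BGHN} built a theory of calibration measures on this requirement. Their reference quantity is the distance $\dCE$ to the nearest calibrated predictor on the same domain. The joint law of $(v,y)$ does not determine $\dCE$. It confines it between a lower distance $\ldCE$, which allows any calibrated prediction coupled to $(v,y)$, and an upper distance $\udCE$, which allows only functions of $v$. For binary labels, Theorems 6.2 and 7.3 of \cite{BGHN} give
\begin{equation}\label{eq:old}
\tfrac12\smCE\le \ldCE\le\dCE\le\udCE\le 4\sqrt{\ldCE}\le 4\sqrt{2\,\smCE},
\end{equation}
where $\smCE$ is the smooth calibration error of Kakade and Foster \cite{KF}. The upper bound on $\udCE$ is the step that produces a calibrated predictor, and its exponent is optimal.

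That bound is proved by cutting $[0,1]$ into randomly shifted bins of equal width. It leaves three questions.
\begin{itemize}
\item What is the exact guarantee? Constants matter under a square root. If $\smCE=0.01$, then \eqref{eq:old} certifies only $\dCE\le 0.57$. We will see that the correct value is $0.1$.
\item Does the bound survive when there are many classes? Random partitions of space lose a power of the dimension.
\item Does a weaker hypothesis suffice? Training a model naturally controls the loss that post-processing can still save \cite{BGHN2}, and this can be as small as $\smCE^2$.
\end{itemize}

\subsection{Summary of Our Contributions}

\begin{itemize}
\item {\bf Sharp bounds for binary labels (Section~\ref{sec:binary}).} We replace the constants $4$ and $4\sqrt2$ in \eqref{eq:old} by $1$. For $\smCE\le1/4$ the resulting bound is exact. For $\ldCE$ it is exact up to a lower order term.
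\item {\bf A stronger inequality in every dimension (Section~\ref{sec:general}).} The squared upper distance, even measured in root mean square, is at most the post-processing gap $\pGap$ of \cite{BGHN2}. For any number of classes this gives $\udCE\le 2.1\sqrt{\ldCE}$ in the Euclidean norm.
\item {\bf Matching bounds for multiclass prediction (Section~\ref{sec:multi}).} For the $\ell_p$ norm on probability vectors, $1\le p\le2$, we find the worst case upper distance as a function of the lower distance and the number of classes, up to an absolute constant.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}\toprule
Labels & Quantity & Bound from \cite{BGHN,BGHN2} & This paper\\ \midrule
binary & $\udCE$ & $4\sqrt{2\,\smCE}$ & $\sqrt{\smCE}$, for $\smCE\le 1/4$\\
binary & $\udCE$ & $4\sqrt{\ldCE}$ & $\sqrt{\ldCE}+\ldCE$\\
binary & $\udCE$ & $4\sqrt2\,\pGap^{1/4}$ & $\pGap^{1/2}$\\
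binary & $\rms$ & $2\,\ldCE^{1/4}$ & $\pGap^{1/2}\le\sqrt{3\,\ldCE}$\\
$k$ classes & $\rms$ & none & $\pGap^{1/2}\le 2.1\sqrt{\ldCE}$\\ \bottomrule
\end{tabular}
\caption{Upper bounds on the mean and root mean square distance to a calibrated post-processing.}
\end{table}

\paragraph{Organization of this paper.}
Section~\ref{sec:overview} gives the definitions and states the results, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:forest} introduces binning by random forests. The three main theorems are proved in Sections~\ref{sec:binary} to~\ref{sec:multi}. Section~\ref{sec:sample} treats estimation from samples.

\section{Overview of Our Results}\label{sec:overview}

Throughout, $|\cdot|$ is the Euclidean norm, $\cK\subseteq\R^k$ is a compact convex set of diameter $D$, and $\Gamma$ is a Borel distribution of prediction-label pairs $(v,y)\in\cK\times\cK$. In the \emph{binary} setting, $\cK=[0,1]$, $y\in\{0,1\}$ and $D=1$. In the \emph{$k$-class} setting, $\cK$ is the probability simplex, $y$ is one of its vertices, and $D=\sqrt2$. A $\cK$-valued random variable $u$ is \emph{calibrated} if $\E[y\mid u]=u$. All maps are measurable.

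\begin{definition}[Lower and upper distances, after \cite{BGHN}]
Let
\[
\ldCE(\Gamma)=\inf_u\E|v-u|,\qquad
\udCE(\Gamma)=\inf_\kappa\E|v-\kappa(v)|,\qquad
\rms(\Gamma)=\inf_\kappa\big(\E|v-\kappa(v)|^2\big)^{1/2}.
\]
The first infimum is over joint laws of $(u,v,y)$ with $(v,y)\sim\Gamma$ and $u$ calibrated. The others are over deterministic maps $\kappa:\cK\to\cK$ with $\kappa(v)$ calibrated.
\end{definition}

When $v=f(x)$ for a predictor $f$ and a labeled example $(x,y)$, the true distance $\dCE$ is the infimum of $\E|f(x)-g(x)|$ over all $g$ with $g(x)$ calibrated. The definitions give $\ldCE\le\dCE\le\udCE\le\rms$. As in \cite{BGHN}, a measure $\mu$ is \emph{$(c,s)$-consistent}, for $c,s>0$, if $\Omega(\dCE^s)\le\mu\le O(\dCE^c)$, and its \emph{degree} is $s/c$. A measure that depends only on $\Gamma$ has degree at least $2$ \cite[Corollary 4.6]{BGHN}.

\begin{definition}[Smooth calibration error \cite{KF} and post-processing gap \cite{BGHN2}]
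With $w$ ranging over $1$-Lipschitz maps $\cK\to\R^k$, let
\[
\smCE(\Gamma)=\sup_{w:\,|w|\le1}\E\ip{y-v,w(v)},\qquad
\pGap(\Gamma)=\sup_w\E\big[\,|y-v|^2-|y-v-w(v)|^2\big].
\]
\end{definition}

The binary definition in \cite{BGHN2} also requires $v+w(v)\in[0,1]$. This gives the same value, because clipping $w(v)$ to $[-v,1-v]$ keeps $w$ $1$-Lipschitz and does not increase the loss.

\subsection{The Main Theorems}

\begin{theorem}[Sharp binary bounds]\label{thm:binary}
In the binary setting the following hold.
\begin{enumerate}
\item If $\smCE(\Gamma)\le1/4$, then $\udCE(\Gamma)\le\sqrt{\smCE(\Gamma)}$. For every $s\in[0,1/4]$, some $\Gamma$ has $\smCE(\Gamma)=s$ and $\udCE(\Gamma)=\sqrt s$.
\item Every $\Gamma$ satisfies $\udCE(\Gamma)\le\sqrt{\ldCE(\Gamma)}+\ldCE(\Gamma)$. For every $\delta\in(0,1/2]$, some $\Gamma$ has $\ldCE(\Gamma)=\delta$ and $\udCE(\Gamma)\ge\sqrt\delta-\delta/2$.
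\end{enumerate}
\end{theorem}

\begin{theorem}[Dimension-free bound]\label{thm:general}
For every $k$, $\cK$ and $\Gamma$,
\begin{equation}\label{eq:main}
\boxed{\;\udCE(\Gamma)^2\le\rms(\Gamma)^2\le\pGap(\Gamma)\le 3D\,\ldCE(\Gamma).\;}
\end{equation}
The middle inequality is an equality whenever $\E[y-v\mid v]$ is given by a $1$-Lipschitz function on $\cK$.
\end{theorem}

In particular $\dCE^2\le\pGap\le3D\,\dCE$, so the post-processing gap is a consistent measure of the optimal degree $2$.

For $k$ classes, write $\ldCE_p$, $\dCE_p$ and $\udCE_p$ for the distances obtained by replacing $\E|v-u|$ with $\E\|v-u\|_p$. Here $p$ refers to the norm on $\R^k$, and we still take the first moment.

\begin{theorem}[The multiclass gap]\label{thm:multi}
For $k\ge2$, $p\in[1,2]$ and $\delta\in(0,1]$, let $G=\sqrt\delta\cdot\min(k,1/\delta)^{1/p-1/2}$. Then, over all $k$-class distributions $\Gamma$,
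\[
G/2\le\sup\{\udCE_p(\Gamma):\ \ldCE_p(\Gamma)\le\delta\}\le 2.1\,G .
\]
\end{theorem}

We do not determine the second order term in Theorem~\ref{thm:binary}(2), the best constant in the last inequality of \eqref{eq:main}, or the multiclass gap for $p>2$.

\subsection{Proof Ideas}

A calibrated post-processing partitions the predictions into bins and outputs the mean label of each bin. Its mean squared cost is an affine function of the operator that averages over the bins. To evaluate a random partition, it is therefore enough to know the expectation of this operator. For the components of a random spanning forest, the expectation is the resolvent of a graph Laplacian, and we are free to choose the edge weights.

For Theorem~\ref{thm:general}, the weights are the Lagrange multipliers of the Lipschitz constraints in $\pGap$. The expected cost is then at most the dual objective. For Theorem~\ref{thm:binary}, we use the fact that the cost of a partition is unchanged when the residual $b=\E[y-v\mid v]$ changes sign. We construct two random forests which average $v+b$ and $v-b$ to the same monotone vector. The terms involving $b$ cancel when their costs are added.

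\section{Related Work}\label{sec:related}

\paragraph{Distance from calibration.}
The framework is that of \cite{BGHN}. Their proof of \eqref{eq:old} gives $\udCE\le2\sqrt{2\,\ldCE}+\ldCE$ before simplification. It passes through an intermediate measure, the interval calibration error, which we do not use. Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT} characterize $\ldCE$ as an earth mover's distance and prove that $\udCE$ is hard to estimate. The comparison of $\udCE$ with $\ldCE$ that they quote is still \eqref{eq:old}. Qiao \cite{Qiao} proves hardness results for $\dCE$. Qiao and Zheng \cite{QZ} and Wang and Yang \cite{WY} bound $\dCE-\ldCE$ on a uniform domain with deterministic labels. Their bounds depend on the size of the domain, and their corrections may separate points with equal predictions, so they do not bound $\udCE$.

\paragraph{Post-processing.}
The post-processing gap was introduced in \cite{BGHN2}, where it is shown that $\smCE^2\le\pGap\le2\,\smCE$ for binary labels and that both inequalities are tight. With \eqref{eq:old}, this gives degree $4$ for $\pGap$. Adding noise to binary predictions is another way to correct them \cite{BN,HWY,GSTT}. Minimizing the mean squared distance over \emph{randomized} calibrated post-processings is a case of the backward martingale transport problem of Kramkov and Xu \cite{KX} and Kramkov and S\^irbu \cite{KS}. Their dual objects are maximal monotone sets, which here are graphs of $1$-Lipschitz maps, and this duality suggests the comparison with $\pGap$. A bound on $\dCE$ needs a deterministic post-processing, because the points of the domain cannot be split.

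\paragraph{Multiclass calibration.}
Gopalan, Hu and Rothblum \cite{GHR} study multiclass versions of smooth calibration and of the distance to calibration. They show that testing the latter in $\ell_1$ needs $\exp(\Omega(k))$ samples. The argument of \cite{BGHN} can be run with a shifted grid in $\R^k$, and this would give the order of our upper bound in Theorem~\ref{thm:multi} at $p=1$. In the Euclidean norm, arguments based on the probability of separating nearby points meet the $\Omega(\sqrt k)$ lower bound for random partitions of Charikar et al.\ \cite{CCGGP}. We know of no earlier dimension-free comparison of the upper and lower distances.

\paragraph{Random spanning forests.}
Lemma~\ref{lem:forest} below is known. It is a form of the matrix-forest theorem of Chebotarev and Shamis \cite{CS}. The forest distribution was studied by Avena and Gaudilli\`ere \cite{AG}, and Pilavci, Amblard, Barthelm\'e and Tremblay \cite{PABT} used averages over its trees as unbiased estimators for graph Tikhonov regularization. Our contribution is its use for calibration, together with the two choices of weights.

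\section{Binning by Random Forests}\label{sec:forest}

\subsection{Reduction to Finitely Many Predictions}

In the definition of $\pGap$ we may assume $|w|\le D$. Indeed, projecting $w(v)$ onto the ball of radius $D$ about the origin preserves the Lipschitz condition and does not increase its distance from $y-v$. We also record that
\begin{equation}\label{eq:gain}
|y-v|^2-|y-v-w(v)|^2=2\ip{y-v,w(v)}-|w(v)|^2 .
\end{equation}

\begin{lemma}\label{lem:round}
Let $\rho:\cK\to\cK$ have finite range and satisfy $|\rho(v)-v|\le\eta$ for all $v$. Let $\Gamma'$ be the law of $(\rho(v),y)$. Then $\udCE(\Gamma)\le\udCE(\Gamma')+\eta$ and $\rms(\Gamma)\le\rms(\Gamma')+\eta$. The values of $\ldCE$, $\smCE$ and $\pGap$ at $\Gamma$ and $\Gamma'$ differ by at most $\eta$, $(1+D)\eta$ and $6D\eta$ respectively.
\end{lemma}
\begin{proof}
If $\kappa$ is calibrated for $\Gamma'$, then $\kappa\circ\rho$ is calibrated for $\Gamma$, and the triangle inequality gives the first two claims. A coupling of $u$ with either $(v,y)$ or $(\rho(v),y)$ extends to a coupling with both, which gives the claim for $\ldCE$. Finally, let $w$ be $1$-Lipschitz. As a function of $v$, $\ip{y-v,w(v)}$ is $(1+D)$-Lipschitz when $|w|\le1$, and \eqref{eq:gain} is $6D$-Lipschitz when $|w|\le D$.
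\end{proof}

\paragraph{Notation.}
Suppose that $v$ takes the distinct values $v_1,\dots,v_n$ with probabilities $m_1,\dots,m_n>0$, and let $b_i=\E[y-v\mid v=v_i]$. We view $v$ and $b$ as functions on $[n]$. For such functions let $\ip{f,g}_m=\sum_im_i\ip{f_i,g_i}$, with norm $\|\cdot\|_m$. Let $M=\mathrm{diag}(m_1,\dots,m_n)$. For nonempty $T\subseteq[n]$, let $m(T)=\sum_{i\in T}m_i$ and $\bar f_T=\sum_{i\in T}m_if_i/m(T)$.

For a partition $\cS$ of $[n]$, define $(P_\cS f)_i=\bar f_T$, where $T$ is the part containing $i$. This is a conditional expectation, and hence an orthogonal projection for $\ip{\cdot,\cdot}_m$. The post-processing $P_\cS(v+b)$ outputs the mean label of each part, so it takes values in $\cK$ and is calibrated. By orthogonality, its mean squared distance from $v$ is
\begin{equation}\label{eq:cost}
\|v-P_\cS(v+b)\|_m^2=\|v\|_m^2-\ip{v,P_\cS v}_m+\ip{b,P_\cS b}_m .
\end{equation}
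The identity \eqref{eq:cost} holds for any function $b$ on $[n]$.

\subsection{The Expected Averaging Operator}

Fix weights $\lambda_{ij}=\lambda_{ji}\ge0$ on the edges of the complete graph on $[n]$. Their Laplacian $L$ is given by $(Lf)_i=\sum_{j\ne i}\lambda_{ij}(f_i-f_j)$. To a forest $F$ with vertex set $[n]$, assign the weight
\[
\wt(F)=\prod_{ij\in F}\lambda_{ij}\prod_{T\text{ a component of }F}m(T).
\]
Isolated vertices count as components, so the forest with no edges has positive weight. Write $P_F$ for the averaging operator of the partition into components.

\begin{lemma}[\cite{CS,AG,PABT}]\label{lem:forest}
If $F$ is drawn with probability proportional to $\wt(F)$, then $\E P_F=(M+L)^{-1}M$.
\end{lemma}
\begin{proof}
We include a short proof. Fix $f\in\R^n$ and let $h=\E P_Ff$. If $ij\in F$, deleting this edge splits its component $T$ into parts $A\ni i$ and $B\ni j$. In this case put
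\[
J_F(i,j)=-\sum_{a\in B}m_a(f_a-\bar f_T)=\frac{m(A)m(B)}{m(T)}(\bar f_A-\bar f_B),
\]
and otherwise put $J_F(i,j)=0$. As $j$ ranges over the neighbors of $i$ in $F$, the sets $B$ partition $T\setminus\{i\}$. Since $\sum_{a\in T}m_a(f_a-\bar f_T)=0$, we get
\begin{equation}\label{eq:div}
\sum_{j\ne i}J_F(i,j)=m_i\big(f_i-(P_Ff)_i\big).
\end{equation}
For $ij\in F$ and $F'=F-ij$, the definition of the weights gives
\[
\wt(F)\,J_F(i,j)=\lambda_{ij}\wt(F')\big((P_{F'}f)_i-(P_{F'}f)_j\big).
\]
The map $F\mapsto F'$ is a bijection from the forests containing $ij$ to the forests in which $i$ and $j$ lie in different components. For every other forest $F'$ the right side is zero. Summing and normalizing gives $\E J_F(i,j)=\lambda_{ij}(h_i-h_j)$. The expectation of \eqref{eq:div} now reads $Lh=M(f-h)$. Since $M+L$ is positive definite, $h=(M+L)^{-1}Mf$.
\end{proof}

\section{Sharp Bounds for Binary Labels}\label{sec:binary}

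In this section we prove Theorem~\ref{thm:binary}. Order the predictions so that $v_1<\dots<v_n$. An \emph{interval partition} is a partition of $[n]$ into sets of consecutive indices. A \emph{flow} is a real sequence $\Phi=(\Phi_0,\dots,\Phi_n)$ with $\Phi_0=\Phi_n=0$. Define
\[
(\partial\Phi)_i=\frac{\Phi_i-\Phi_{i-1}}{m_i},\qquad
\len(\Phi)=\sum_{i=1}^{n-1}|\Phi_i|\,(v_{i+1}-v_i).
\]
Every $f$ with $\sum_im_if_i=0$ equals $\partial\Phi$ for the flow $\Phi_i=\sum_{j\le i}m_jf_j$. Summation by parts gives
\begin{equation}\label{eq:parts}
\ip{\partial\Phi,g}_m=-\sum_{i=1}^{n-1}\Phi_i\,(g_{i+1}-g_i).
\end{equation}
Both upper bounds come from the following lemma.

\begin{lemma}\label{lem:flow}
For every flow $\Phi$, some interval partition $\cI$ satisfies $\|v-P_\cI(v+\partial\Phi)\|_m^2\le\len(\Phi)$.
\end{lemma}

We deduce the upper bounds first, and prove the lemma in Section~\ref{sec:two}.

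\begin{proof}[Proof of Theorem~\ref{thm:binary} (upper bounds)]
Assume first that $v$ takes finitely many values. For a flow $\Phi$, let $r=b-\partial\Phi$ and take $\cI$ from Lemma~\ref{lem:flow}. We have
\[
v-P_\cI(v+b)=\big(v-P_\cI(v+\partial\Phi)\big)-P_\cI r .
\]
Apply the Cauchy--Schwarz inequality to the first term and Jensen's inequality to the second. This gives
\begin{equation}\label{eq:split}
\udCE(\Gamma)\le\sqrt{\len(\Phi)}+\sum_im_i|b_i-(\partial\Phi)_i|\qquad\text{for every flow }\Phi.
\end{equation}

For part (1), let $s=\smCE(\Gamma)$. By linear interpolation, $s$ is the maximum of $\ip{b,w}_m$ over $w\in[-1,1]^n$ with $|w_{i+1}-w_i|\le v_{i+1}-v_i$. Dualizing the latter constraints in this linear program and using \eqref{eq:parts}, we obtain
\[
s=\min_\Phi\max_{w\in[-1,1]^n}\big(\len(\Phi)+\ip{b-\partial\Phi,w}_m\big)
=\min_\Phi\Big(\len(\Phi)+\sum_im_i|b_i-(\partial\Phi)_i|\Big).
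\]
Using a minimizer in \eqref{eq:split} gives $\udCE(\Gamma)\le\psi(s)$, where $\psi(s)=\max_{0\le t\le s}(\sqrt t+s-t)$. The function $\psi$ is continuous. For $s\le1/4$ it equals $\sqrt s$, because $\sqrt t-t$ is increasing on $[0,1/4]$.

For part (2), let $u$ be any calibrated random variable coupled to $(v,y)$. Since $\E[y-u]=0$, there is a flow with $(\partial\Phi)_i=\E[y-u\mid v=v_i]$. Then $b_i-(\partial\Phi)_i=\E[u-v\mid v=v_i]$, so the last term of \eqref{eq:split} is at most $\E|u-v|$. Choose a $1$-Lipschitz function $g:[0,1]\to\R$ with $g(v_{i+1})-g(v_i)=-\sign(\Phi_i)(v_{i+1}-v_i)$. Calibration gives $\E[(y-u)g(u)]=0$, so by \eqref{eq:parts},
\[
\len(\Phi)=\E[(y-u)g(v)]=\E\big[(y-u)(g(v)-g(u))\big]\le\E|u-v| .
\]
Taking the infimum over $u$ gives $\udCE(\Gamma)\le\sqrt{\ldCE(\Gamma)}+\ldCE(\Gamma)$.

For general $\Gamma$, apply the bounds $\udCE\le\psi(\smCE)$ and $\udCE\le\sqrt{\ldCE}+\ldCE$ to the distribution $\Gamma'$ of Lemma~\ref{lem:round}, and let $\eta\to0$.
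\end{proof}

\subsection{Two Forests with a Common Mean}\label{sec:two}

We need a condition under which a monotone vector is the expected result of binning another vector.

\begin{lemma}\label{lem:reach}
Let $h=f+\partial Z$, where $f\in\R^n$ and $Z$ is a flow. Suppose that $h$ is nondecreasing and that $Z_i\ge0$ whenever $h_i<h_{i+1}$. Then there is a random interval partition $\cI$ with $\E P_\cI f=h$.
\end{lemma}
\begin{proof}
Suppose first that $h$ is strictly increasing. Set $\lambda_{i,i+1}=Z_i/(h_{i+1}-h_i)\ge0$, and give all other edges weight zero. Then $(Lh)_i=Z_{i-1}-Z_i=m_i(f_i-h_i)$, so $h=(M+L)^{-1}Mf$. The components of a forest of positive weight are intervals, and Lemma~\ref{lem:forest} gives the claim.

In general, the level sets of $h$ are intervals. Replace each level set $T$ by a single point of mass $m(T)$ carrying the value $\bar f_T$, and keep $Z$ only at the boundaries of the level sets. Summing $m_ih_i=m_if_i+Z_i-Z_{i-1}$ over $i\in T$ shows that the hypotheses hold for the new instance, in which $h$ is strictly increasing. Each of its interval partitions gives an interval partition of $[n]$ with the same averages of $f$.
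\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Write $\beta=\partial\Phi$, and let $|\Phi|$ be the flow with entries $|\Phi_i|$. Let $a=v+\partial|\Phi|$. Let $h$ be the isotonic regression of $a$, that is, its projection in $\|\cdot\|_m$ onto the cone of nondecreasing vectors. The optimality conditions are
\[
\ip{h-a,g}_m\ge0\ \text{ for all nondecreasing }g,\qquad \ip{h-a,h}_m=0 .
\]
Taking $g=\pm1$ shows that $h-a=\partial Y$ for a flow $Y$. Taking $g$ to be the indicator of $\{i+1,\dots,n\}$ shows, by \eqref{eq:parts}, that $Y_i\le0$. The second condition reads $\sum_iY_i(h_{i+1}-h_i)=0$, so $Y_i=0$ whenever $h_i<h_{i+1}$.

For each sign $\sigma\in\{-1,1\}$ we have
\[
h=(v+\sigma\beta)+\partial\big(|\Phi|-\sigma\Phi+Y\big),
\]
and the flow in parentheses is nonnegative wherever $h_i<h_{i+1}$. By Lemma~\ref{lem:reach}, there is a random interval partition $\cI_\sigma$ with $\E P_{\cI_\sigma}(v+\sigma\beta)=h$.

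Since $P_\cI$ is self-adjoint, \eqref{eq:cost} can be written, for either sign, as
\[
\|v-P_\cI(v+\beta)\|_m^2=\|v\|_m^2-\ip{v-\sigma\beta,\,P_\cI(v+\sigma\beta)}_m .
\]
Its expectation for $\cI=\cI_\sigma$ is $\|v\|_m^2-\ip{v-\sigma\beta,h}_m$. The average of this over the two signs is
\[
\ip{v,v-h}_m=-\ip{v,\partial(|\Phi|+Y)}_m=\sum_{i=1}^{n-1}(|\Phi_i|+Y_i)(v_{i+1}-v_i)\le\len(\Phi).
\]
Some partition in the support of $\cI_1$ or $\cI_{-1}$ has cost at most this average.
\end{proof}

\subsection{Tightness}

If $y$ is independent of $v$, then every calibrated post-processing equals $\E y$ almost surely, so $\udCE=\E|v-\E y|$. Both examples below have this form. They are variants of the two-value example in \cite[Lemma 4.5]{BGHN}.

\begin{proof}[Proof of Theorem~\ref{thm:binary} (examples)]
For part (1), let $a=\sqrt s\le 1/2$. Let $v$ be uniform on $\{\frac12-a,\frac12+a\}$ and let $y$ be an independent fair bit. Then $\udCE=a$, and
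\[
\smCE=\sup_w\frac a2\Big(w(\tfrac12-a)-w(\tfrac12+a)\Big)=a^2 .
\]

For part (2), choose $a\in(0,1/2]$ with $a^2/(1-a)=\delta$, and let $q=a/(1-a)\le2a$. Let $v$ be uniform on $\{0,2a\}$ and let $y$ be an independent bit of mean $q$. Then $\udCE=\E|v-q|=a$. Put $u=2a$ if $y=1$, and $u=v$ if $y=0$. This is calibrated, since $u=0$ implies $y=0$ and $\Pr[y=1\mid u=2a]=2q/(1+q)=2a$. It has $\E|u-v|=qa=\delta$. Every calibrated $u$ has $\E|u-v|\ge\E y-\E v=q-a=\delta$, so $\ldCE=\delta$. Finally, $(a+\delta/2)^2\ge a^2+a\delta=\delta$, so $a\ge\sqrt\delta-\delta/2$.
\end{proof}

\section{The Post-Processing Gap and the Upper Distance}\label{sec:general}

We now return to an arbitrary set $\cK\subseteq\R^k$ and prove Theorem~\ref{thm:general}. We use Kirszbraun's theorem \cite{Kir}: a $1$-Lipschitz map from a subset of one Euclidean space to another extends to a $1$-Lipschitz map on the whole space. When $v$ takes finitely many values, let $V$ and $B$ be the $n\times k$ matrices with rows $v_i$ and $b_i$.

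\begin{lemma}\label{lem:dual}
If $v$ takes finitely many values, there are weights $\lambda_{ij}\ge0$ whose Laplacian $L$ satisfies
\[
\pGap(\Gamma)=\tr(V^\top LV)+\tr\big(B^\top M(M+L)^{-1}MB\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:gain} and Kirszbraun's theorem, $\pGap(\Gamma)$ is the value of the following convex program in $w_1,\dots,w_n\in\R^k$:
\[
\text{maximize}\quad\sum_im_i\big(2\ip{b_i,w_i}-|w_i|^2\big)\qquad
\text{s.t.}\quad|w_i-w_j|^2\le|v_i-v_j|^2\quad\text{for all }i<j .
\]
The value is finite, and $w=0$ is strictly feasible because the $v_i$ are distinct. By Slater's theorem, there are multipliers $\lambda_{ij}\ge0$ for which the value equals the unconstrained maximum of the Lagrangian. In terms of the matrix $W$ with rows $w_i$, the Lagrangian is
\[
\tr(V^\top LV)+2\tr(B^\top MW)-\tr\big(W^\top(M+L)W\big).
\]
It is maximized at $W=(M+L)^{-1}MB$, where it has the stated value.
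\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general} (middle inequality)]
By Lemma~\ref{lem:round}, we may assume that $v$ takes finitely many values. Take the weights from Lemma~\ref{lem:dual} and draw $F$ as in Lemma~\ref{lem:forest}. Let $Q=M(M+L)^{-1}M$, so that $\E[MP_F]=Q$. By \eqref{eq:cost},
\[
\E\|v-P_F(v+b)\|_m^2=\tr\big(V^\top(M-Q)V\big)+\tr(B^\top QB).
\]
In the positive semidefinite order,
\[
M-Q=M(M+L)^{-1}L=L-L(M+L)^{-1}L\preceq L .
\]
By Lemma~\ref{lem:dual}, the expected cost is therefore at most $\pGap(\Gamma)$. Fix a forest $F$ whose cost is at most the expectation. Then $P_F(v+b)$ is a deterministic calibrated post-processing, and it shows that $\rms(\Gamma)^2\le\pGap(\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general} (remaining claims)]
The first inequality in \eqref{eq:main} is Cauchy--Schwarz. For the last one, we follow the easy direction of \cite[Theorem 7.3]{BGHN}. Let $u$ be calibrated and let $w$ be $1$-Lipschitz. Since $\E\ip{y-u,w(u)}=0$,
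\begin{align}
\E\ip{y-v,w(v)}&=\E\ip{y-u,w(v)-w(u)}+\E\ip{u-v,w(v)}\notag\\
&\le D\,\E|u-v|+\E\ip{u-v,w(v)}.\label{eq:easy}
\end{align}
Also $2\ip{u-v,w(v)}-|w(v)|^2\le|u-v|^2\le D|u-v|$. The expectation of \eqref{eq:gain} is thus at most $3D\,\E|u-v|$, which gives $\pGap\le3D\,\ldCE$.

For the equality case, suppose that $b(v)=\E[y-v\mid v]$ is $1$-Lipschitz on $\cK$. The expectation of \eqref{eq:gain} is $\E|b(v)|^2-\E|b(v)-w(v)|^2$, so $\pGap=\E|b(v)|^2$. Let $\kappa(v)$ be calibrated, and let $\bar v$ and $\bar b$ be the conditional expectations of $v$ and $b(v)$ given $\kappa(v)$. Then $\kappa(v)=\bar v+\bar b$. Since conditional expectation minimizes squared error,
\[
\E|b(v)-\bar b|^2\le\E|b(v)-b(\bar v)|^2\le\E|v-\bar v|^2 .
\]
Hence $\E|v-\kappa(v)|^2=\E|v-\bar v|^2+\E|\bar b|^2\ge\E|b(v)-\bar b|^2+\E|\bar b|^2=\E|b(v)|^2$.
\end{proof}

It follows that smooth calibration also has degree $2$ for any number of classes, with absolute constants.

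\begin{corollary}
For every $\cK$ and $\Gamma$,
\[
\frac{\rms(\Gamma)^2}{2\max(1,D)}\le\smCE(\Gamma)\le(1+D)\,\ldCE(\Gamma).
\]
\end{corollary}
\begin{proof}
If $w$ is $1$-Lipschitz and $|w|\le D$, then $w/\max(1,D)$ is allowed in the definition of $\smCE$. By \eqref{eq:gain}, $\pGap\le2\max(1,D)\,\smCE$, and Theorem~\ref{thm:general} gives the first inequality. The second follows from \eqref{eq:easy} with $|w|\le1$.
\end{proof}

\section{The Gap between the Distances for Many Classes}\label{sec:multi}

The upper bound in Theorem~\ref{thm:multi} follows from the Euclidean result by comparing norms.

\begin{proof}[Proof of Theorem~\ref{thm:multi} (upper bound)]
Suppose that $\ldCE_p(\Gamma)\le\delta$. Since $|z|\le\|z\|_p$, we have $\ldCE(\Gamma)\le\delta$. Theorem~\ref{thm:general} gives $\rms\le\sqrt{\pGap}\le(3\sqrt2\,\delta)^{1/2}\le2.1\sqrt\delta$. Let $\theta=2-2/p\in[0,1]$. For a difference $z$ of two probability vectors, H\"older's inequality gives both $\|z\|_p\le k^{1/p-1/2}|z|$ and $\|z\|_p\le\|z\|_1^{1-\theta}|z|^\theta\le2^{1-\theta}|z|^\theta$. Applying these to $z=v-\kappa(v)$ and using Jensen's inequality,
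\begin{equation}\label{eq:lp}
\udCE_p\le\min\Big(k^{1/p-1/2}\,\pGap^{1/2},\ 2^{1-\theta}\,\pGap^{1-1/p}\Big).
\end{equation}
The right side is at most $2.1\min(k^{1/p-1/2}\delta^{1/2},\,\delta^{1-1/p})=2.1\,G$.
\end{proof}

For the lower bound we place many two-value examples on disjoint pairs of classes. A coupling that sees the label needs to modify only the pair that contains it, while a post-processing must modify every pair.

\begin{lemma}\label{lem:cube}
Let $\ell$ be an even integer with $2\le\ell\le k$, and let $\alpha\in(0,1]$. There is a $k$-class distribution with $\udCE_p=\alpha\,\ell^{1/p-1}$ and $\ldCE_p\le2\alpha^2/\ell$.
\end{lemma}
\begin{proof}
Let $d=\ell/2$. We use $\ell$ of the classes, indexed by $(i,\tau)\in[d]\times\{-1,1\}$, and give the others probability zero. For $x\in\{-1,1\}^d$, define the probability vector $q(x)$ by $q(x)_{(i,\tau)}=(1+\alpha\tau x_i)/\ell$. Draw $x$ and the label $(i,\tau)$ independently and uniformly, and let $v=q(x)$. By independence, $\udCE_p=\E\|v-\E y\|_p=\alpha\,\ell^{1/p-1}$.

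Let $z$ be obtained from $x$ by overwriting its $i$th coordinate with $\tau$ with probability $\alpha$, and leaving it unchanged otherwise. Given the label $(i,\tau)$, the value $z$ has probability
\[
2^{-d}\big((1-\alpha)+\alpha(1+\tau z_i)\big)=2^{-d}(1+\alpha\tau z_i).
\]
By Bayes' rule, the law of the label given $z$ is $q(z)$, so $u=q(z)$ is calibrated. We have $z\ne x$ with probability $\alpha/2$. In that event $u-v$ has two nonzero coordinates, each of size $2\alpha/\ell$. Therefore $\E\|u-v\|_p\le2\alpha^2/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi} (lower bound)]
Let $\ell$ be the largest even integer not exceeding $\min(k,2/\delta)$. Then $\ell\ge2$ and $\ell\ge\frac12\min(k,1/\delta)$. Apply Lemma~\ref{lem:cube} with $\alpha=\sqrt{\delta\ell/2}\le1$. We get $\ldCE_p\le\delta$ and $\udCE_p=\sqrt{\delta/2}\;\ell^{1/p-1/2}\ge G/2$.
\end{proof}

These bounds also give the best degree that a calibration measure can have uniformly in the number of classes.

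\begin{corollary}
Consider measures that depend only on $\Gamma$ and are consistent for $\dCE_p$, with exponents and constants independent of $k$. For $1<p\le2$, the least degree of such a measure is $p/(p-1)$, and $\pGap$ attains it. For $p=1$, no such measure exists.
\end{corollary}
\begin{proof}
For $p>1$, \eqref{eq:lp} and \eqref{eq:main} give $(\dCE_p/2)^{p/(p-1)}\le\pGap\le3\sqrt2\,\dCE_p$. For the converse, we compare two domains as in \cite[Corollary 4.6]{BGHN}. Take the distribution $\Gamma$ of Lemma~\ref{lem:cube} with $\alpha=1$ and $\ell=k$ even. On the domain consisting of the values of $v$, we have $\dCE_p=k^{1/p-1}$. On the domain consisting of the pairs $(u,v)$, we have $\dCE_p\le2/k$. A $(c,s)$-consistent measure must therefore satisfy $\Omega(k^{-s(1-1/p)})\le\mu(\Gamma)\le O(k^{-c})$. Letting $k\to\infty$ gives $s(1-1/p)\ge c$.
\end{proof}

\section{Estimating the Post-Processing Gap from Samples}\label{sec:sample}

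In the binary setting, $\smCE$ and $\ldCE$ can be estimated efficiently \cite{BGHN}, so the bounds of Theorem~\ref{thm:binary} can be evaluated from data. A standard covering argument gives an estimate of $\pGap$ for $k$ classes.

\begin{lemma}
Let $\varepsilon\in(0,1)$. In the $k$-class setting, $\pGap(\Gamma)$ can be estimated within $\varepsilon$, with probability at least $2/3$, from $O\big(k\varepsilon^{-2}\min(k^t,(t+1)^k)\big)$ samples, where $t=O(\varepsilon^{-2})$.
\end{lemma}
\begin{proof}
Let $\eta=\varepsilon/(12\sqrt2)$ and $t=\lceil\eta^{-2}\rceil$. Let $N$ be the set of averages of $t$ vertices of the simplex, with repetition allowed, so that $|N|\le\min(k^t,(t+1)^k)$. The average of $t$ independent vertices with mean $v$ has expected squared distance at most $1/t$ from $v$. Hence $N$ is an $\eta$-net (this is Maurey's argument). Rounding the predictions to $N$ changes $\pGap$ by at most $\varepsilon/2$, by Lemma~\ref{lem:round}.

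The rounded distribution has at most $k|N|$ atoms. With $O(k|N|/\varepsilon^2)$ samples, its empirical version is within total variation distance $\varepsilon/16$ of it with probability at least $2/3$. For $|w|\le\sqrt2$, the quantity \eqref{eq:gain} lies in $[-6,2]$, so the two post-processing gaps then differ by at most $\varepsilon/2$. We output the empirical one, which is the value of the convex program in Lemma~\ref{lem:dual}.
\end{proof}

This sample size is polynomial in $1/\varepsilon$ for fixed $k$, and polynomial in $k$ for fixed $\varepsilon$. By Theorem~\ref{thm:general}, polynomially many samples in $k$ thus distinguish a calibrated predictor from one at constant Euclidean distance from calibration. In $\ell_1$, exponentially many are needed \cite{GHR}.

\end{document}
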